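\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Oblivious Distributed KL-UCB: Optimality, Cycles, and Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ players who run KL-UCB on the same Bernoulli arms and pool their observations on a double-exponential grid of density $\alpha<1$. Liu, Chen and Zhang found the optimal regret for such a grid and attained it with a policy tuned to $M$ and $\alpha$. We determine what the untuned policy does. If $(M-1)\alpha<1$, it is optimal as well. If $(M-1)\alpha>1$, then for generic parameters it is suboptimal, and the number of pulls of a suboptimal arm, divided by $\ln T$, is asymptotically periodic or chaotic. Almost surely, this ratio follows an orbit of a skew tent map whose random starting point has a Lebesgue density. When the map is mixing, the ratio has an absolutely continuous limit law along the grid, and an explicit series gives the constant in the expected regret. For fixed $\alpha>1/2$ this constant has order $M/\ln M$, whereas the optimal constant is below $1/\alpha$.
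\end{abstract}

\section{Introduction}

There are $M\ge2$ players and $K\ge2$ Bernoulli arms. The means $\mu_a$ lie in $(0,1)$, and a single arm has the largest mean $\mu^*$. In every round each player pulls an arm and draws an independent reward from it. At the end of the \emph{communication rounds} $C_1<C_2<\cdots$, which are fixed in advance, the players pool all their observations. If $N_T(a)$ counts the pulls of arm $a$ by all players in $T$ rounds, the regret is $\sum_a(\mu^*-\mu_a)\E[N_T(a)]$. We therefore fix a suboptimal arm $a$, write $\mu=\mu_a$, and study
\[
R_T:=\frac{D\,N_T(a)}{\ln T},\qquad D:=d(\mu,\mu^*),
\]
where $d$ is the Bernoulli Kullback--Leibler divergence. In these units the Lai--Robbins bound \cite{LR} is $1$, and $M$ optimal players who never communicate pay $M$.

Liu, Chen and Zhang \cite{LCZ} introduced the \emph{density} $\alpha=\liminf_k\ln C_k/\ln C_{k+1}$. They proved that every policy with subpolynomial regret on all instances satisfies
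\begin{equation}\label{opt}
\limsup_{T\to\infty}\E[R_T]\ \ge\ \kappa^*:=\frac{M}{1+(M-1)\alpha}.
\end{equation}
For $\alpha=1$ they attained this bound by letting each player run ordinary KL-UCB on the data available to her. They call such a policy \emph{oblivious}, since it ignores who collected the data and when. For $\alpha<1$ they attained it with DKLUCB, which uses $M$ and $\alpha$ to predict the other players' pulls. They did not expect oblivious policies to do uniformly well in that range, and did not analyze them there.

We ask what oblivious KL-UCB does on the most regular communication sets of density $\alpha<1$, the double-exponential grids. It is optimal when communication is sparse enough (Theorem~\ref{stable}). On denser grids $R_T$ cycles or is chaotic (Theorems~\ref{shadow} and~\ref{phases}), and communication saves at most a factor of order $\ln M$ (Theorem~\ref{many}).

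\subsection{Related Work}

KL-UCB is analyzed in \cite{GC,CGMMS}. Later cooperative algorithms match the full-communication regret through a leader or through gossip \cite{WPAJR,NGR}. They are designed for that purpose, and their analyses do not describe the oblivious policy. The closest work remains \cite{LCZ}, whose account of over-exploration is our starting point.

For one player and a unique best arm, the pull counts of UCB and Thompson sampling obey strong laws and central limit theorems \cite{CK,FG}. Concentration of the counts around a deterministic sequence is called stability and is used for inference \cite{KZ}. Some index policies are known to be unstable when the arms are identical \cite{PK}. Our instability occurs with fixed positive gaps, for a policy that is stable when played alone. Chaos is also known for deterministic multiplicative-weights dynamics in games \cite{PPP,BCFMP}. We know of no earlier result of this kind for the pull counts of a stochastic bandit policy.

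The dynamics of skew tent maps, including the series for the invariant density, are due to Ito, Tanaka and Nakada \cite{ITN}; see also \cite{CP}. We rederive what we need in our coordinates and claim no novelty for it. Shadowing a noisy orbit by pulling it back along its itinerary is also classical; see \cite{CKY} for tent maps. Our main task is to prove that the shadowing orbit is Lebesgue-typical. Results on stochastic stability such as \cite{BY} use noise with a density, while ours is discrete, decays with time and depends on the past. We split the index statistic into a random walk and a small remainder, as is done in nonlinear renewal theory \cite{LS} and in \cite{FG}.

\section{Oblivious KL-UCB on Double-Exponential Grids}

Put $\beta=M-1$. Let $d^+(x,q)$ equal $d(x,q)$ if $x\le q$, and $0$ otherwise.

\textbf{The policy.} Let $\F(n)=\ln n+3\ln\ln n$. Suppose a player knows $n\ge3$ rewards, of which $N$ come from a given arm and have average $\hat\mu$. The \emph{index} of that arm is
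\[
\sup\{q\in(0,1):\ N\,d^+(\hat\mu,q)\le\F(n)\},
\]
or $1$ if $N=0$. She pulls an arm of largest index. Ties, and the rounds with $n<3$, are settled by any fixed rule. This is the KL-UCB adaptation of \cite{LCZ}.

\begin{definition}
The communication rounds form a double-exponential grid of density $\alpha\in(0,1)$ if $\ln C_k=s_k+O(1)$, where $s_k=s_0\alpha^{-k}$ and $s_0>0$.
\end{definition}

All our results concern this policy on such a grid. Some of them exclude a null set of parameters. To describe it, let
\[
f(y)=\max(\alpha y,\ M-\beta\alpha y),\qquad
W(v)=v_1\ln\frac{\mu}{\mu^*}+v_0\ln\frac{1-\mu}{1-\mu^*}\quad\text{for }v=(v_1,v_0).
\]
Thus $W(v)$ is the log-likelihood ratio of $v_1$ ones and $v_0$ zeros. We write $f^n$ for the $n$th iterate of $f$.

\begin{definition}
The parameters are generic if there are $c_0,\nu>0$ such that
\begin{align}
|W(v)|&\ge c_0\|v\|^{-\nu}&&\text{for all nonzero }v\in\Z^2,\label{G1}\\
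|\alpha f^n(1)-1|&\ge c_0e^{-n^3}&&\text{for all }n\ge0.\label{G2}
\end{align}
\end{definition}

\begin{proposition}\label{generic}
\textbf{(a)} Condition \eqref{G1} holds for almost every $(\mu,\mu^*)$. It also holds whenever the means are algebraic and the ratio of the two logarithms in $W$ is irrational.
\textbf{(b)} Condition \eqref{G2} holds for almost every $\alpha$. It also holds for every rational $\alpha$ that is not of the form $1/q$ with $q$ dividing a power of $\beta$.
\end{proposition}

\section{Three Grids: An Example}

Write $y_k=R_{C_k}$. By \eqref{opt}, the optimal regret decreases smoothly as the density grows. The oblivious policy behaves differently.

\begin{example}
Take $M=10$ players and two arms with means $0.9$ and $0.8$. The theorems below give the following values, rounded to two decimals.
\begin{center}\upshape
\begin{tabular}{cclc}
\hline
$\alpha$ & $\kappa^*$ & behavior of $y_k$ & almost sure $\limsup R_T$\\
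\hline
$1/10$ & $5.26$ & converges to $\kappa^*$ & $5.26$\\
$1/4$ & $3.08$ & approaches the cycle $6.4,\ 1.6,\ 6.4,\ 1.6,\dots$ & $6.40$\\
$2/3$ & $1.43$ & chaotic; its limit law has a density and mean $2.00$ & $4.00$\\
\hline
\end{tabular}
\end{center}
\end{example}

Here is the informal explanation. After round $C_k$, everyone holds about $y_ks_k/D$ samples of arm $a$. By round $C_{k+1}$ each player wants about $s_{k+1}/D$ samples. If the pool already has that many, nobody pulls the arm. Otherwise, as observed in \cite{LCZ}, each of the $M$ players makes up the whole deficit. This suggests $y_{k+1}\approx\alpha y_k+M(1-\alpha y_k)^+=f(y_k)$. In the second case, one extra sample before the epoch leads to $M-1$ fewer samples after it. After normalization an error is multiplied by $-\beta\alpha$, so it grows when $\beta\alpha>1$.

The following lemma, proved in Appendix~\ref{appB}, makes the recursion precise. It needs no genericity.

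\begin{lemma}\label{rec}
Almost surely, $y_{k+1}-f(y_k)\to0$ and $\limsup_TR_T=\limsup_ky_k$. Moreover, the variables $y_k$ are uniformly integrable and $\limsup_T\E[R_T]=\limsup_k\E[y_k]$.
\end{lemma}

\section{The Stable Phase}

\begin{theorem}\label{stable}
If $(M-1)\alpha<1$, then $y_k\to\kappa^*$ almost surely and $\limsup_T\E[R_T]=\kappa^*$.
\end{theorem}

\begin{proof}
The map $f$ fixes $\kappa^*$ and has Lipschitz constant $\beta\alpha<1$. By Lemma~\ref{rec}, almost surely $|y_{k+1}-\kappa^*|\le\beta\alpha|y_k-\kappa^*|+o(1)$, so $y_k\to\kappa^*$. The second half of that lemma gives the expectation.
\end{proof}

In this range, oblivious KL-UCB matches DKLUCB without knowing $M$ or $\alpha$. In particular, it is optimal for two players on every double-exponential grid.

\section{The Unstable Phases}

When $\beta\alpha>1$, Lemma~\ref{rec} does not determine the regret. The point $\kappa^*$ is still fixed by $f$, and $f$ may have infinitely many periodic orbits with different averages. Errors that tend to zero could steer $y_k$ along any of them. We must show that the actual errors do not.

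\subsection{The Process Follows a Typical Orbit}

\begin{theorem}\label{shadow}
Let $M\ge3$ and let the parameters be generic. There is a random variable $Y$ with a Lebesgue density such that, almost surely,
\[
y_k=f^k(Y)+O(k\alpha^{k/2}).
\]
\end{theorem}

For the proof we measure the pool by its log-likelihood ratio. Let $Z_k\in\Z^2$ count the ones and zeros drawn from arm $a$ up to round $C_k$, and let $W_k=W(Z_k)$. Define
\[
g_k(w)=s_{k+1}f(w/s_k)=\max(w,\ Ms_{k+1}-\beta w).
\]
We will see that $W_{k+1}=g_k(W_k)+O(k^2)$ with high probability, although $W_k$ is exponentially large in $k$. Let $\gamma_k$ be the slope of $g_k$ at $W_k$, so that $\gamma_k=-\beta$ if $W_k<s_{k+1}$ and $\gamma_k=1$ otherwise. The \emph{itinerary} is $I_k=(\gamma_1,\dots,\gamma_{k-1})$. The event that the process has recently avoided the corners of these maps is
\[
\cD_k(B)=\{|W_i-s_{i+1}|\ge k^B\text{ for all }k-\ln^2k\le i<k\}.
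\]
The key lemma says that the law of $W_k$ is nearly invariant under translations of polynomial size.

\begin{lemma}\label{smooth}
Under the assumptions of Theorem~\ref{shadow}, for every $A>0$ there is $B$ with the following property. For every real $x$ with $|x|\le k^A$, there is a pair $(I'_k,W'_k)$, defined on an extension of the probability space and distributed as $(I_k,W_k)$, such that, uniformly in $x$,
\[
\Pr\Big(\cD_k(B)\setminus\{I'_k=I_k\text{ and }|W'_k-W_k-x|\le1\}\Big)=O(k^{-4}).
\]
\end{lemma}

\begin{proof}[Proof sketch of Lemma~\ref{smooth}]
A player stops pulling arm $a$ when a random walk in $\Z^2$ crosses a curve that is locally almost a level line of $W$. The law of the crossing point hardly changes under translation by a lattice vector $v$ with $W(v)$ tiny. We apply such a translation to one player, $O(\ln k)$ epochs before $k$, and keep all later crossing points unchanged. Each later epoch in which the arm is pulled multiplies the displacement of the pool by $-\beta$. Condition \eqref{G1} supplies a $v$ that ends with the required displacement. The full proof is in Appendix~\ref{appC}.
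\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{shadow}]
Add uniform noise of size $k^4$ to $W_k$ and pull the result back along $I_k$. These random variables have densities and converge to the starting point of the shadowing orbit. By Lemma~\ref{smooth}, the total variation distances between consecutive ones are summable, so the limit has a density too. Condition \eqref{G2} is used to show that $\cD_k(B)$ rarely fails. The full proof is in Appendix~\ref{appD}.
\end{proof}

\subsection{Cycles and Chaos}

The phase is determined by the following three numbers:
\[
H=f(1)=M-\beta\alpha,\qquad r=\min\{n\ge1:\alpha^nH<1\},\qquad\lambda=\beta\alpha^r .
\]
Starting from a pool with no surplus, one epoch of exploration raises the ratio to $H$. The next epoch of exploration begins $r$ epochs after the first, and by then an error has been multiplied by $-\lambda$.

\begin{theorem}\label{phases}
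Let $(M-1)\alpha>1$ and let the parameters be generic. Then $r\ge2$ and $\lambda\ne1$. There is a probability measure $\pi$ on $[1,H]$, depending only on $M$ and $\alpha$, to which the empirical distribution of $y_1,\dots,y_k$ converges weakly almost surely. Its mean $\kappa$ satisfies
\[
\limsup_{T\to\infty}\E[R_T]\ \ge\ \kappa\ >\ \kappa^*.
\]
\textbf{(a)} If $\lambda<1$, then $y_k$ almost surely approaches the cycle $\bar y,\alpha\bar y,\dots,\alpha^{r-1}\bar y$, where $\bar y=M/(1+\beta\alpha^r)$, and $\pi$ is uniform on this cycle.

\noindent\textbf{(b)} If $\lambda>1$, then $\pi$ has a density, and almost surely $\liminf_ky_k=1$ and $\limsup_ky_k=H$. With $x_n=f^n(1)$ and $\Lambda_n=(f^n)'(1)$,
\begin{equation}\label{series}
\kappa=\frac{\sum_{n\ge0}x_n^2/\Lambda_n}{2\sum_{n\ge0}x_n/\Lambda_n}.
\end{equation}
\textbf{(c)} If $\lambda>M/(M-1)$, then in addition $y_k$ converges in distribution to $\pi$, and $\limsup_T\E[R_T]=\kappa$. This case includes all generic parameters with $\alpha>M^2/((M-1)(2M-1))$.
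\end{theorem}

In case (a), the peak $\bar y$ is the optimal constant for density $\alpha^r$, as if only every $r$th communication round took place. In case (c), no deterministic normalization makes $N_{C_k}(a)$ converge to $1$ in probability. If \eqref{G1} holds for every suboptimal arm, case (c) gives the exact limit superior of the regret divided by $\ln T$: it is $\kappa$ times the Lai--Robbins constant.

\subsection{Many Players}

\begin{theorem}\label{many}
Fix $\alpha\in(0,1)$, and let $M\to\infty$ through values for which the parameters are generic. Then $\kappa=\Theta(M/\ln M)$. Hence $\limsup_T\E[R_T]=\Omega(M/\ln M)$, and this is the exact order if $\alpha>1/2$.
\end{theorem}

By comparison, $\kappa^*<1/\alpha$ for all $M$. At density $0.99$, for instance, DKLUCB pays less than $1.02$ for any number of players, while the cost of the oblivious policy is unbounded in $M$.

\section{Discussion}

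\textbf{Exceptional parameters.} We have not settled the boundary $(M-1)\alpha=1$, or the unstable phases when \eqref{G1} or \eqref{G2} fails. If the two logarithms in $W$ have a rational ratio, then $W_k$ lies on a lattice and the small translations used in Lemma~\ref{smooth} do not exist. Lemma~\ref{rec} holds in all these cases.

\textbf{Expected regret without mixing.} Outside case (c), Theorem~\ref{phases} determines the average of $\E[y_k]$ over $k$, but only bounds its limit superior from below. In the periodic case the limit superior depends on the law of the position in the cycle, which we do not compute.

\textbf{Time scale and other policies.} The $k$th iterate of $f$ corresponds to $\ln\ln T$ of order $k$. Our results are asymptotic and do not predict long chaotic runs at practical horizons. The informal derivation of $f$ uses only that a player samples an arm until a target is met. It would be interesting to prove the same theorems for Thompson sampling.

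\appendix

\section{Preliminaries}

Except in Appendix~\ref{appF}, constants may depend on the means, on $M$ and on the grid, and $k$ is assumed large. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(k^{-A})$ for every $A$. By Borel--Cantelli, it then holds almost surely for all large $k$. We write $\TV(X,X')$ for the total variation distance between the laws of $X$ and $X'$.

\subsection{States and Walks}

A \emph{state} $z=(z_1,z_0)$ counts the ones and zeros in a set of rewards of arm $a$. Let $N(z)=z_1+z_0$, $\hat\mu=z_1/N(z)$, and
\[
S(z)=z_1-\mu N(z),\qquad Q(z)=N(z)\,d(\hat\mu,\mu),\qquad\Psi(z)=N(z)\,d^+(\hat\mu,\mu^*),
\]
with $Q(0)=\Psi(0)=0$. The index of arm $a$ is at least $\mu^*$ exactly when $\Psi\le\F(n)$. With $\omega=\ln\frac{\mu^*(1-\mu)}{\mu(1-\mu^*)}>0$, direct computation gives
\begin{equation}\label{ident}
W=DN-\omega S,\qquad W\le\Psi\le W+Q,\qquad\Psi=W+Q\ \text{ if }\hat\mu\le\mu^*.
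\end{equation}
We use the bounds $2(x-q)^2\le d(x,q)\le(x-q)^2/(q(1-q))$. In particular $Q=O(S^2/N)$. A state is \emph{$k$-regular} if $s_k/A_0\le N(z)\le A_0s_k$ and $|S(z)|\le k\sqrt{s_k}$, where $A_0$ is a sufficiently large constant.

\emph{Epoch $k$} consists of rounds $C_k+1,\dots,C_{k+1}$, and $\cG_k$ is the history before it. At the start of round $t$ of this epoch, each player knows exactly $n=\beta C_k+t-1$ rewards. In each epoch we give each player a fresh infinite stack of rewards of arm $a$. Adding them one at a time to a state $z$ gives a \emph{walk} $V_0=z,V_1,\dots$. Put $L_k=\F(C_{k+1})=s_{k+1}+O(k)$. The walk \emph{exits} at the first $i\ge0$ with $\Psi(V_i)>L_k$, which is almost surely finite. Let $X_p(z)$ be the exit point of player $p$'s walk. The \emph{ideal update} of epoch $k$ is
\[
\Pi_k(z)=\sum_{p=1}^MX_p(z)-\beta z.
\]

\subsection{Concentration}

Fix a player $p$. Players do not interact within an epoch, so we may let $p$ play all her rounds of each epoch before the others do. In this order every choice is determined by earlier rewards. Hence the successive rewards of any arm $b$ are i.i.d.\ (extend the sequence if it is finite), and those known to $p$ always form an initial segment. This observation is from \cite{LCZ}. Let $\hat\mu_{p,N}(b)$ be the average of the first $N$ of them. Hoeffding's maximal inequality on the blocks $2^j\le N<2^{j+1}$ shows that
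\begin{equation}\label{lil}
N\,(\hat\mu_{p,N}(b)-\mu_b)^2\le\sqrt k+2\ln\log_2(2N)\qquad\text{for all }p,\ b\text{ and }N\ge1,
\end{equation}
except with probability at most $2MKe^{-\sqrt k}\sum_{j\ge0}(j+1)^{-2}$. So \eqref{lil} holds w.o.p.

We also use the deviation inequality of \cite{GC,CGMMS}: for $x>1$ and $n\ge2$,
\begin{equation}\label{selfnorm}
\Pr\big(N\,d^+(\hat\mu_{p,N}(b),\mu_b)\ge x\text{ for some }N\le n\big)\le e\lceil x\ln n\rceil e^{-x}.
\end{equation}

\section{Proof of Lemma~\ref{rec}}\label{appB}

We first describe a single epoch. Let $Z(T)$ be the state formed by all rewards of arm $a$ up to round $T$.

\begin{lemma}\label{epoch}
The following hold w.o.p.

\noindent\textbf{(a)} $Z_k$ is $k$-regular and $W_k\ge s_k-O(k^2)$.

\noindent\textbf{(b)} For all $T\in[C_k,C_{k+1}]$,
\[
W(Z(T))=M\max(W_k,\ln T)-\beta W_k+O(k^2),\qquad DN_T(a)=W(Z(T))+O(k\sqrt{s_k}).
\]
In particular, $\xi_k:=W_{k+1}-g_k(W_k)=O(k^2)$ and $y_k=W_k/s_k+O(k\alpha^{k/2})$.

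\noindent\textbf{(c)} If all $M$ walks from $Z_k$ avoid $\{|\Psi-L_k|\le e^{-k}\}$ up to and including their exits, then $Z_{k+1}=\Pi_k(Z_k)$.
\end{lemma}

\begin{proof}
We work on the event \eqref{lil}.

\textbf{Step 1: Count the suboptimal pulls.} In a round $t>s_k+1$ we have $\ln n\ge\ln s_k=\Omega(k)$. For the best arm, \eqref{lil} gives $Nd(\hat\mu,\mu^*)=O(\sqrt k+\ln\ln n)\le\F(n)$, so its index is at least $\mu^*$. If also $t\le C_{k+1}$, a pull of a suboptimal arm $b$ therefore requires $Nd^+(\hat\mu,\mu^*)\le\F(MC_{k+1})=O(s_k)$. This forces $N=O(s_k)$, because $\hat\mu=\mu_b+o(1)$ for $N\ge s_k$. So each player makes at most $A_1s_k$ suboptimal pulls up to round $C_{k+1}$, for a constant $A_1$. By \eqref{lil}, every state of arm $a$ that a player holds up to that time satisfies
\begin{equation}\label{local}
N=O(s_k),\qquad S^2\le kN,\qquad Q=O(k).
\end{equation}

\textbf{Step 2: Compare the indices.} During epoch $k$, each player knows at least $C_k/2$ rewards of the best arm. Its index is therefore at most $\mu^*+\epsilon_k$, where $\epsilon_k=O(\sqrt{s_k/C_k})$. Near $q=\mu^*$, the function $d^+(x,q)$ is Lipschitz in $q$, uniformly in $x$. Hence, for a player who holds state $z$ in epoch $k$,
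\begin{align}
\text{a pull of arm $a$}&\ \Longrightarrow\ \Psi(z)\le\F(n),\label{pulla}\\
\text{a pull of the best arm}&\ \Longrightarrow\ \Psi(z)\ge\F(n)-O(s_k\epsilon_k).\label{pullbest}
\end{align}
Both $s_k\epsilon_k$ and $C_k/C_{k+1}$ are $o(e^{-k})$. Thus $\F(n)\le L_k+o(e^{-k})$ throughout the epoch, and $\F(n)=L_k+o(e^{-k})$ in its last $\lfloor A_1s_k\rfloor+1$ rounds. In one of these rounds the player pulls the best arm. So she reaches a state with $\Psi\ge L_k-e^{-k}$, and she never leaves a state with $\Psi>L_k+e^{-k}$. Under the hypothesis of (c), she ends the epoch at her exit point. This proves (c).

\textbf{Step 3: Track the log-likelihood ratio.} The process $e^{-W(V_i)}$ is a positive martingale. For each $i$, the probability that $W(V_j)<W(V_i)-k^2$ for some $j>i$ is thus at most $e^{-k^2}$. So w.o.p.\ this happens for no player and no $i\le A_1s_k$.

Let $z_p$ be player $p$'s state after round $T$, before the exchange at $C_{k+1}$. By \eqref{ident}, \eqref{pulla} and the previous paragraph,
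\[
W_k-k^2\le W(z_p)\le\max(W_k,\ln T)+O(k).
\]
If $T-C_k>A_1s_k$, she pulled the best arm in one of the last $\lfloor A_1s_k\rfloor+1$ rounds. By \eqref{ident}, \eqref{local} and \eqref{pullbest}, her state then had $W\ge\ln T-O(k)$. Therefore
\begin{equation}\label{player}
W(z_p)=\max(W_k,\ln T)+O(k^2).
\end{equation}
Since $Z(T)=\sum_pz_p-\beta Z_k$, this gives the first formula of (b) for such $T$. Applied at the end of epoch $k-1$, that formula shows that w.o.p.\ $W_k\ge\ln C_k-O(k^2)$. Then \eqref{player} also holds for $T-C_k\le A_1s_k$. The second formula of (b) and the regularity of $Z_k$ now follow from \eqref{ident}, \eqref{local} and the linearity of $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rec}]
Lemma~\ref{epoch}(b) gives $y_{k+1}-f(y_k)\to0$ almost surely.

Next let $\mu'=(\mu+\mu^*)/2$. If a player pulls arm $a$ in a round $t\le T$ with $n\ge3$, then $N\le\F(MT)/d(\mu',\mu^*)$, or $\hat\mu>\mu'$, or the best arm's index is below $\mu^*$. There are deterministically $O(\ln T)$ pulls of the first kind. The expected number of the second kind is $O(1)$ by Hoeffding's inequality. By \eqref{selfnorm}, the expected number of the third kind is at most $\sum_{3\le n\le MT}e\lceil\F(n)\ln n\rceil/(n\ln^3n)=O(\ln\ln T)$. Hence $\E[(R_T-A_2)^+]\to0$ for a constant $A_2$, so the $R_T$ are uniformly integrable.

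Finally, let $\Phi(x)=\max(x,M-\beta x)$, which is convex. For $T$ in epoch $k$, Lemma~\ref{epoch} gives $R_T=\Phi(\theta_Ty_k)+o(1)$ almost surely, with a deterministic $\theta_T\in[\alpha,1]$. It also gives $\Phi(y_k)=y_k+o(1)$ and $\Phi(\alpha y_k)=y_{k+1}+o(1)$. So $R_T$ is at most a deterministic convex combination of $y_k$ and $y_{k+1}$, plus $o(1)$. By uniform integrability the same holds for the expectations. Both identities for the limit superior follow.
\end{proof}

\section{Proof of Lemma~\ref{smooth}}\label{appC}

Condition \eqref{G1} has the following consequence:
\begin{equation}\label{dense}
\text{for $|x|\le1$ and $0<\delta<1$, some $v\in\Z^2$ has $|W(v)-x|\le\delta$ and $\|v\|=O(\delta^{-\nu-1})$.}
\end{equation}
Indeed, Dirichlet's theorem gives $u\ne0$ with $\|u\|=O(1/\delta)$ and $|W(u)|\le\delta$. By \eqref{G1}, $|W(u)|=\Omega(\delta^\nu)$, and we take for $v$ a suitable integer multiple of $u$.

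Put $h_k=k^{-6\nu-1}$. We first study one ideal update.

\begin{lemma}\label{onestep}
Let $A>0$ and $B=2A+10$. Let $z$ be $k$-regular with $|W(z)-s_{k+1}|\ge k^B$, let $\gamma$ be the slope of $g_k$ at $W(z)$, and let $v\in\Z^2$ satisfy $\|v\|\le k^A$. Then, uniformly in $z$ and $v$:

\noindent\textbf{(a)} With probability $1-O(k^{-5})$, the walk from $z$ avoids $\{|\Psi-L_k|\le2h_k\}$ up to and including its exit.

\noindent\textbf{(b)} $\TV(\Pi_k(z+v),\ \Pi_k(z)+\gamma v)=O(k^{-5})$.

\noindent\textbf{(c)} If $\gamma=-\beta$ and $|W(v)|\le h_k$, then $\TV(\Pi_k(z),\ \Pi_k(z)+v)=O(k^{-5})$.
\end{lemma}

\begin{proof}
If $\gamma=1$, then $\Psi\ge W>L_k+1$ at both $z$ and $z+v$. All walks exit at once, and (a) and (b) are immediate. So let $\rho=s_{k+1}-W(z)\ge k^B$. Regularity gives $\rho=O(s_k)$.

\textbf{Step 1: Localize the walk.} By Hoeffding's maximal inequality, w.o.p.
\begin{equation}\label{tube}
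|S(V_i-z)|\le k\sqrt\rho\qquad\text{for all }i\le2\rho/D.
\end{equation}
On this event, the points $V_i$ and $V_i+v$ lie in the convex set
\[
\mathcal R=\{x\in\mathbb R^2:\ N(x)\ge N(z)/2,\ |S(x)|\le A_3k\sqrt{s_k}\}
\]
for a constant $A_3$. On $\mathcal R$ we have $\hat\mu=\mu+O(k/\sqrt{s_k})$, $\Psi=W+Q$ and $Q=O(k^2)$. Since $\nabla Q=\big(\ln\frac{\hat\mu}{\mu},\ln\frac{1-\hat\mu}{1-\mu}\big)$,
\begin{equation}\label{flat}
\Psi(x+u)-\Psi(x)=W(u)+O(\|u\|k/\sqrt{s_k})\qquad\text{for }x,\ x+u\in\mathcal R.
\end{equation}
On the event \eqref{tube} we also have $\Psi(V_i)-L_k=Di-\rho+O(k\sqrt\rho)$, and the same holds for $V_i+v$. So there is a deterministic interval $\mathcal J$ of length $O(k\sqrt\rho)=o(\rho)$ around $\rho/D$ in which both walks exit, and before which both have $\Psi<L_k-1$.

\textbf{Step 2: Prove (a).} Let $\Sigma$ be the set of lattice points of $\mathcal R$ with $|\Psi-L_k|\le2h_k$. We claim that the difference $u$ of two distinct points of $\Sigma$ has $|N(u)|>k^6$. Suppose not. We have $W(u)=O(k^2)$, and $W$ and $N$ are linearly independent, so $\|u\|=O(k^6)$. Then \eqref{flat} gives $|W(u)|\le5h_k$, whereas \eqref{G1} gives $|W(u)|=\Omega(k^{-6\nu})$. This is a contradiction.

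Hence only $O(1+k^{-5}\sqrt\rho)$ points $x\in\Sigma$ have $N(x-z)\in\mathcal J$. A binomial law with $i$ trials and parameter $\mu$ has largest mass $O(i^{-1/2})$, so each of these points is visited with probability $O(\rho^{-1/2})$. As $\rho\ge k^{10}$, (a) follows.

\textbf{Step 3: Prove (b).} Binomial laws are unimodal. Shifting one by a unit, or adding a trial, therefore changes it by $O(i^{-1/2})$ in total variation. Consider the walks from $z$ and from $z+v$ when they reach the line $N(x)=N(z)+\lfloor\rho/(2D)\rfloor$. Their positions are at total variation distance $O(\|v\|/\sqrt\rho)=O(k^{-5})$, and w.o.p.\ neither walk has exited. Coupling them from this line onward gives
\begin{equation}\label{forget}
\TV(X_p(z+v),\ X_p(z))=O(k^{-5}).
\end{equation}
Applying this to every player proves (b).

\textbf{Step 4: Prove (c).} On the event \eqref{tube}, equation \eqref{flat} gives $|\Psi(V_i+v)-\Psi(V_i)|\le2h_k$. If the event in (a) also holds, then $V$ and $V+v$ exit at the same step. Thus $\TV(X_1(z)+v,\ X_1(z+v))=O(k^{-5})$. Together with \eqref{forget}, this gives $\TV(X_1(z)+v,\ X_1(z))=O(k^{-5})$, which implies (c).
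\end{proof}

\begin{proof}[Proof of Lemma~\ref{smooth}]
Let $J=\lceil b\ln k\rceil$ and $m=k-J$, with $b$ chosen below. Define a $\cG_m$-measurable prediction by $w_m=W_m$ and $w_{i+1}=g_i(w_i)$.

\textbf{Step 1: Choose the translation.} Suppose $Z_m$ is $m$-regular. Then $w_i/s_i$ is an orbit of $f$ that is bounded by a constant. A step of slope $1$ multiplies this ratio by $\alpha$, and occurs only when the ratio is at least $1/\alpha$. So steps of slope $-\beta$ occur with bounded gaps. Let $j\ge m$ be the first such step, and let $\Gamma$ be the product of the predicted slopes over $j<i<k$. Since $\beta\ge2$, we can fix $b$ so that
\[
k^{A+6\nu+2}\le|\Gamma|\le\beta^J=k^{O(1)}.
\]
By \eqref{dense}, there is a $\cG_m$-measurable $v\in\Z^2$ with
\[
|\Gamma W(v)-x|\le1,\qquad|W(v)|\le h_k\le h_j,\qquad\|\Gamma v\|\le m^{A'},
\]
where $A'$ is a constant. Fix $B>2A'+10$ so large that $k^3\beta^J=o(k^B)$.

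\textbf{Step 2: Pass to the ideal chain.} Let $\cH\in\cG_m$ be the event that $Z_m$ is $m$-regular and $|w_i-s_{i+1}|\ge k^B/2$ for $m\le i<k$. By Lemma~\ref{epoch}, w.o.p.\ every $Z_i$ with $m\le i<k$ is $i$-regular and has $|W_i-w_i|\le k^3\beta^J$. Hence w.o.p.\ $\cD_k(B)$ implies $\cH$. Also, w.o.p.\ $\cH$ implies that $|W_i-s_{i+1}|\ge k^B/3$ and that $\gamma_i$ is the predicted slope, for all these $i$.

Define $\tilde Z_m=Z_m$ and $\tilde Z_{i+1}=\Pi_i(\tilde Z_i)$, using the actual stacks. Given $\cG_m$, this is a Markov chain. By Lemmas~\ref{epoch}(c) and~\ref{onestep}(a), on $\cH$ it agrees with $Z_m,\dots,Z_k$ outside an event of probability $O(Jk^{-5})$.

\textbf{Step 3: Couple two ideal chains.} On $\cH$, construct a second chain $\tilde Z'$ with the same conditional law, one step at a time. Let it equal $\tilde Z$ up to time $j$. Use Lemma~\ref{onestep}(c) to arrange $\tilde Z'_{j+1}=\tilde Z_{j+1}+v$. For $j<i<k$, use Lemma~\ref{onestep}(b) to multiply the difference of the chains by the predicted slope. If a coupling or a hypothesis of that lemma fails, let the chains continue independently. The total probability of failure is $O(Jk^{-5})=O(k^{-4})$.

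If nothing fails, then $\tilde Z'_k=Z_k+\Gamma v$. The values of $W$ along the two chains never differ by more than $k^A+1=o(k^B)$, so their slopes agree. On $\cH$, let $(I'_k,W'_k)$ be computed from $Z_1,\dots,Z_m,\tilde Z'_{m+1},\dots,\tilde Z'_k$. Off $\cH$, let it equal $(I_k,W_k)$. This pair satisfies the required estimate. By Step 2, its law is within $O(k^{-4})$ of that of $(I_k,W_k)$. Changing it on an event of that probability makes the two laws equal.
\end{proof}

\section{Proof of Theorem~\ref{shadow}}\label{appD}

\textbf{Step 1: The process avoids the corner.} Fix $A>0$ and let $\cN_k=\{|W_k-s_{k+1}|\le k^A\}$. We claim that
\begin{equation}\label{corner}
\Pr(\cN_k)=O(k^{-3}).
\end{equation}
Take $B$ from Lemma~\ref{smooth} for the exponent $A+4$. Suppose that $\cN_k$ holds and that $|W_i-s_{i+1}|<k^B$ for some $i\in[k-\ln^2k,k)$. Then $W_i/s_i$ and $W_k/s_k$ are both within $k^{O(1)}/s_i$ of $1/\alpha$. The map $f$ is $\beta$-Lipschitz and $f(1/\alpha)=1$. On the overwhelming event that $\xi_l=O(k^2)$ throughout this window, we obtain
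\[
|f^{k-i-1}(1)-1/\alpha|\le k^{O(1)}\beta^{\ln^2k}/s_i=e^{-\Omega(k)}.
\]
This contradicts \eqref{G2}, which gives the lower bound $c_0e^{-\ln^6k}$. So w.o.p.\ $\cN_k$ implies $\cD_k(B)$. For $l=1,\dots,k^3$, Lemma~\ref{smooth} with $x=5lk^A$ now gives
\[
\Pr(\cN_k)\le\Pr\big(|W_k-s_{k+1}-5lk^A|\le2k^A\big)+O(k^{-4}).
\]
The events on the right are disjoint, so averaging over $l$ proves \eqref{corner}. Since $A$ was arbitrary, a union bound shows that $\cD_k(B)$ fails with probability $O(k^{-2})$ for every $B$.

\textbf{Step 2: Construct the orbit.} Let $\varphi_k$ be the composition of the affine branches of $g_1,\dots,g_{k-1}$ selected by $I_k$. It is an invertible affine map of $\mathbb R$ with slope $\Gamma_k=\gamma_1\cdots\gamma_{k-1}$. Put $Y_k=\varphi_k^{-1}(W_k)$, so that $Y_{k+1}-Y_k=\xi_k/\Gamma_{k+1}$.

Almost surely $\xi_k=O(k^2)$ and $W_k=O(s_k)$, so the slope $-\beta$ occurs with bounded gaps. Hence $|\Gamma_i/\Gamma_k|$ grows exponentially in $i-k$. It follows that $Y_k$ has a limit $Y_\infty$, and that $w_k:=\varphi_k(Y_\infty)$ satisfies
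\[
|w_k-W_k|\le\sum_{i\ge k}|\xi_i\Gamma_k/\Gamma_{i+1}|=O(k^2).
\]
By \eqref{corner} with $A=3$, almost surely $w_k$ and $W_k$ eventually lie on the same side of $s_{k+1}$. So there is a finite random $\tau$ with $w_k=g_{k-1}(w_{k-1})$ for all $k\ge\tau$. In particular $w_\tau/s_\tau\ge1$. Put $Y=\alpha^{-\tau}w_\tau/s_\tau$. Then $f^k(Y)=w_k/s_k$ for $k\ge\tau$, and Lemma~\ref{epoch}(b) gives $y_k=f^k(Y)+O(k\alpha^{k/2})$.

\textbf{Step 3: Show that the starting point has a density.} The variable $Y$ is the image of $Y_\infty$ under one of countably many invertible affine maps. It therefore suffices to treat $Y_\infty$. Let $U,U'$ be uniform on $[-1,1]$, independent of each other and of everything else. Each of the variables
\[
\hat Y_k=\varphi_k^{-1}(W_k+k^4U)
\]
has a density, and $\hat Y_k\to Y_\infty$ almost surely. Write $\approx$ for total variation distance $O(k^{-2})$. We will show that $\hat Y_{k-1}\approx\hat Y_k$. The densities then form a Cauchy sequence in $L^1$, and their limit is a density for $Y_\infty$.

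Let $\sigma$ be any function of $I_k$ with $k^4/2\le|\sigma|\le\beta k^4$. Shifting $\sigma U$ by $\delta$ changes its law by at most $|\delta/\sigma|$. By Lemma~\ref{smooth} and Step 1, uniformly in $|x|\le k^6$,
\[
(I_k,W_k+\sigma U)\approx(I_k,W_k+x+\sigma U).
\]
Average over $x=k^6U'$. Then remove $\sigma U$, which is a shift of $k^6U'$ by $O(k^4)$. This gives
\begin{equation}\label{common}
(I_k,W_k+\sigma U)\approx(I_k,W_k+k^6U').
\end{equation}
The right side does not depend on $\sigma$. Now
\[
\hat Y_{k-1}=\varphi_k^{-1}\big(W_k-\xi_{k-1}+\gamma_{k-1}(k-1)^4U\big)\approx\varphi_k^{-1}\big(W_k+\gamma_{k-1}(k-1)^4U\big),
\]
because $\xi_{k-1}=O(k^2)$ w.o.p. Since $\varphi_k$ is determined by $I_k$, applying \eqref{common} with $\sigma=\gamma_{k-1}(k-1)^4$ and with $\sigma=k^4$ yields $\hat Y_{k-1}\approx\hat Y_k$. \qed

\section{Proof of Theorem~\ref{phases}}\label{appE}

An \emph{acip} is an absolutely continuous invariant probability measure. We use the following standard facts.

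\begin{theorem}[\cite{LY,HK}]\label{LYHK}
Let $g$ be a map of a compact interval with finitely many affine pieces, and suppose that all slopes of some iterate exceed $1$ in absolute value. Then $g$ has a finite, nonzero number of ergodic acips, and every acip is a convex combination of them. Their densities have bounded variation. The empirical distributions of Lebesgue-almost every orbit converge weakly to one of them. Finally, there is $\ell\ge1$ such that the images of any absolutely continuous probability measure under $g^{\ell n}$ converge in total variation, as $n\to\infty$, to an acip of $g^\ell$.
\end{theorem}

By Theorem~\ref{shadow}, it suffices to study the orbit of a random point that has a density. Put $c=1/\alpha$. Since $\alpha H-1=(1-\alpha)(\beta\alpha-1)>0$, we have $H>c$ and $r\ge2$. The map $f$ sends $[1,H]$ onto itself, every orbit enters $[1,c)$, and preimages of null sets are null. By \eqref{G2}, the orbit of $1$ never hits $c$.

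\textbf{Step 1: The return map.} A point $u\in[1,c)$ first returns to $[1,c)$ after $n$ steps, where $\alpha^{-(n-1)}\le f(u)<\alpha^{-n}$. Thus $1\le n\le r$, and the return map $G(u)=\alpha^{n-1}f(u)$ has slope $-\beta\alpha^n$, of modulus at least $\lambda$. Each branch with $n<r$ maps onto $[1,c)$, up to endpoints. The branch with $n=r$ is defined on an interval $[1,u_0]$, where $u_0>1$, $f^{r-1}(u_0)=c$, $G(u_0)=1$ and $G(1)=1+\lambda(u_0-1)$. If $\lambda=1$, then $G(1)=u_0$ and the orbit of $1$ hits $c$. So $\lambda\ne1$.

\textbf{Step 2: The case $\lambda<1$.} Here $G$ contracts $[1,u_0]$ into itself. The other branches are affine and onto, so the points that avoid $[1,u_0]$ in their first $j$ visits to $[1,c)$ form a fraction $((c-u_0)/(c-1))^j$ of that interval. Almost every orbit therefore approaches a single cycle of period $r$. Its top value solves $\bar y=M-\beta\alpha^r\bar y$ and exceeds $c$. This proves (a).

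\textbf{Step 3: The case $\lambda>1$.} An orbit segment in $[1,H]$ consists of complete returns and at most $2r$ further steps. Hence $|(f^n)'|=\Omega(\lambda^{n/r})$, and Theorem~\ref{LYHK} applies. It also follows that every nondegenerate interval has infinitely many images with $c$ in their interior, since otherwise the lengths of its images would be unbounded.

An invariant density of bounded variation is positive almost everywhere on some interval. It is then positive almost everywhere on all images of that interval, and so on a neighborhood of $c$. Distinct ergodic measures are mutually singular, so there is exactly one acip $\pi$. Its support contains $c$, $f(c)=1$ and $f(1)=H$. This proves (b), apart from \eqref{series}.

\textbf{Step 4: The series.} Since $x_{n+1}-1=f'(x_n)(x_n-c)$, we have
\[
\frac{x_n-c}{\Lambda_n}=\frac{x_{n+1}-c}{\Lambda_{n+1}}+\frac{c-1}{\Lambda_{n+1}}.
\]
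Summing over $n$ gives $\sum_{n\ge0}1/\Lambda_n=0$. So $h=\sum_{n\ge0}\Lambda_n^{-1}\mathbf 1_{[x_n,\infty)}$ vanishes outside $[1,H]$. Its right limit at $1$ equals $1$, because $x_n>1$ for $n\ge1$. The transfer operator $P\psi(y)=\sum_{f(x)=y}\psi(x)/|f'(x)|$ satisfies, for $x\ne c$ and almost everywhere,
\[
P\mathbf 1_{[x,\infty)}=\frac{1}{f'(x)}\mathbf 1_{[f(x),\infty)}+\frac{M}{\beta\alpha}\mathbf 1\{x<c\}\,\mathbf 1_{[1,\infty)}.
\]
Thus $Ph-h$ is a multiple of $\mathbf 1_{[1,\infty)}$. It vanishes beyond $H$, so $Ph=h$. The positive and negative parts of $h$ are then invariant as well, so $h$ is a nonzero multiple of the density of $\pi$. Finally, $\int h=-\sum x_n/\Lambda_n$ and $\int yh(y)\,dy=-\frac12\sum x_n^2/\Lambda_n$, which proves \eqref{series}.

\textbf{Step 5: The case $\lambda>M/\beta$.} We show that every nondegenerate closed interval $I\subseteq[1,H]$ has an image equal to $[1,H]$. Let $i<i'$ be consecutive times at which the image of $I$ has $c$ in its interior. Suppose $c$ cuts $f^i(I)$ into a left part of length $l_1$ and a right part of length $l_2$. Then $f^{i+1}(I)=[1,1+l]$, where
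\[
l=\max(\beta\alpha l_1,\alpha l_2)\ge\frac{\beta\alpha}{M}|f^i(I)|.
\]
If $i'=i+1$, then $f^{i+2}(I)=[1,H]$. Otherwise $[1,1+l]\subseteq[1,c]$, and $f^{i'-i-1}$ is affine on this interval. It maps some interior point to just above $c$. One more step, of slope $\alpha$, completes a return of that point to $[1,c)$. So the slope of $f^{i'-i-1}$ has modulus at least $\lambda/\alpha$, and $|f^{i'}(I)|\ge(\lambda\beta/M)|f^i(I)|$. Since $\lambda\beta/M>1$, this second alternative cannot occur every time.

Consequently, for every $\ell$, each ergodic acip of $f^\ell$ has an almost everywhere positive density. So $\pi$ is the only acip of $f^\ell$. By Theorem~\ref{LYHK}, the law of $f^k(Y)$ converges to $\pi$, and so does that of $y_k$. Lemma~\ref{rec} then gives $\limsup_T\E[R_T]=\kappa$. For the last sentence of (c), note that $\alpha^{r-1}H\ge1$ gives $\lambda\ge\beta\alpha/H$. This exceeds $M/\beta$ when $\alpha\beta(2M-1)>M^2$.

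\textbf{Step 6: Suboptimality.} In every case, uniform integrability gives $\frac1k\sum_{i\le k}\E[y_i]\to\kappa$, so $\limsup_T\E[R_T]\ge\kappa$. Integrate the identity $f(y)+\beta\alpha y=M+M(\alpha y-1)^+$ against the invariant measure $\pi$ to get
\[
(1+\beta\alpha)\kappa=M+M\int(\alpha y-1)^+\,\pi(dy).
\]
The integral is positive, because the support of $\pi$ contains $\bar y>c$ or $H>c$. Hence $\kappa>\kappa^*$. \qed

\section{Proof of Theorem~\ref{many}}\label{appF}

Cut an orbit in $[1,H]$ after each visit to $[1,c)$, and write $r-i_l$ for the length of the $l$th complete piece. Choose $m=m(\alpha)$ with $\alpha^{m/2}<1-\sqrt\alpha$. We claim that almost every orbit has $i_1+\dots+i_j\le mj$ for all large $j$.

If $\lambda<1$, then $i_l=0$ eventually, by Step 2 of Appendix~\ref{appE}. If $\lambda>1$, consider the points of $[1,c)$ with prescribed $i_1,\dots,i_j$. On this set $G^j$ is affine with slope at least $\alpha^{-\sum i_l}$ in modulus, so the set has measure at most $(c-1)\alpha^{\sum i_l}$. The points with $\sum i_l>mj$ therefore have measure at most
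\[
(c-1)\,\alpha^{mj/2}\sum_{i_1,\dots,i_j\ge0}\alpha^{\sum i_l/2}=(c-1)\Big(\frac{\alpha^{m/2}}{1-\sqrt\alpha}\Big)^j.
\]
The claim follows from Borel--Cantelli.

The $l$th piece is a geometric progression with ratio $\alpha$. Its first term is at most $H$ and at least $\alpha^{-(r-i_l-1)}>\alpha^{i_l+1}H$. The time average of almost every orbit is $\kappa$. Using Jensen's inequality for the lower bound, we get, when $r>m$,
\[
\frac{\alpha^{m+1}H}{r}\le\kappa\le\frac{H}{(1-\alpha)(r-m)}.
\]
Since $H=(1-\alpha)M+\alpha$ and $r=\ln H/\ln(1/\alpha)+O(1)$, this gives $\kappa=\Theta(M/\ln M)$. If $\alpha>1/2$, then Theorem~\ref{phases}(c) applies for all large $M$. \qed

\section{Proof of Proposition~\ref{generic}}

\textbf{(a)} Condition \eqref{G1} says that the ratio of the two logarithms is neither rational nor a Liouville number. These numbers form a null set. For fixed $\mu^*$ the ratio is a nonconstant real-analytic function of $\mu$, so the excluded means form a null set. For algebraic means with an irrational ratio, $W(v)\ne0$ for all nonzero $v\in\Z^2$. A nonzero integer linear form in fixed logarithms of algebraic numbers is bounded below in modulus by a constant times a fixed negative power of its largest coefficient \cite[Theorem 3.1]{Baker}. This is \eqref{G1}. For $(\mu,\mu^*)=(0.8,0.9)$ the ratio is $3-2\log_23$, which is irrational.

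\textbf{(b)} By induction, $\alpha f^n(1)-1$ is the value at $\alpha$ of one of at most $2^n$ integer polynomials. Each has degree $n+1$, constant term $-1$, and leading coefficient $\pm\beta^j$ for some $j\ge0$. A positive rational root must therefore be $1/q$ with $q\mid\beta^j$. At any other rational $\alpha\in(0,1)$ with denominator $q$, the value has modulus at least $q^{-n-1}$, which implies \eqref{G2}.

Such a polynomial has modulus below $e^{-n^3}$ only within distance $e^{-n^3/(n+1)}$ of one of its complex roots. The corresponding real $\alpha$ have total measure at most $2^{n+1}(n+1)e^{-n^3/(n+1)}$, which is summable in $n$. By Borel--Cantelli, and after discarding the countably many roots, \eqref{G2} holds for almost every $\alpha$. \qed

\end{document}
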